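\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}

\title{Profile-Constrained Masks: Bayes-Optimal Pruning of\\ Random Lipschitz Units for Most Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A soft top-$k$ mask is usually seen as a trainable substitute for a binary one. We show that it can be the statistically optimal object. We study a teacher that keeps $k$ of $n$ independent random units and is observed in Gaussian noise. A unit is any Lipschitz function of Gaussian weights, such as a ReLU neuron on a fixed data set. Assume that the signal-to-noise ratio per unit is bounded and that the Lipschitz constant is below a suitable negative power of $\log n$. Then, for most widths, the vector of posterior inclusion probabilities is determined up to squared error $o(n)$ by its sorted entries and its training loss, and its sorted entries are nearly deterministic. Consequently, global minimization of the plain squared loss, under one convex constraint and a lower bound on LaPrune hardness, is asymptotically Bayes-optimal. Neither rotational invariance nor proportional scaling is needed. For Gaussian units with proportional scaling, exact minimization over binary masks misses order $n$ more teacher units. The results are statistical and do not provide an efficient optimizer.
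\end{abstract}

\section{Introduction}

Pruning a layer means deciding which $k$ of its $n$ units to keep. The decision is discrete, so it is commonly learned through a continuous mask and rounded at deployment.

LaPrune~\cite{laprune} gives such a mask two separate controls. Its first moment is the \emph{budget}, and its normalized second moment is the \emph{hardness}. In the feature-selection experiment of Antczak et al., masks of intermediate hardness recover the true features better than hard masks do. Their theory describes the sorted entries of a mask, and they note that it does not cover the statistical performance of trained models.

This leaves a basic question. Does softness only help the optimizer, or would it still help if the discrete problem could be solved exactly? If it would, one wants to know the right hardness and what the trained mask represents.

We answer these questions in a teacher--student model by taking moment control to its limit. We constrain the \emph{profile} of the mask, that is, the list of its sorted entries. Training then only decides which unit receives which value. With the right profile, the assignment with the smallest squared loss approximates the vector of posterior inclusion probabilities. The objective contains no entropy term and no averaging over subsets.

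Exact optimality results of this kind usually rely on an explicit mean-field formula for a Gaussian or rotationally invariant design. Our proof uses no such formula. It therefore applies to nonlinear neurons on an arbitrary fixed set of unit-norm inputs whose stable rank exceeds a power of $\log n$. The sample size is unrestricted, and the width may be any polynomial in the stable rank.

We prove the following, in each case on average over the width in a dyadic range and over a binomial budget:
\begin{itemize}
\item for units with a small Lipschitz constant and bounded signal-to-noise ratio, every mask with nearly the profile and the loss of the posterior mean is close to the posterior mean (Theorem~\ref{thm:ident}),
\item for the same units, least squares under a convex constraint and a hardness floor is Bayes-optimal up to $o(n)$, before and after hard top-$k$ deployment (Theorem~\ref{thm:train}),
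\item for Gaussian units with budget and sample size proportional to $n$, the exact binary optimum is worse by order $n$ at every fixed signal-to-noise ratio (Theorem~\ref{thm:hard}),
\item for an arbitrary unit distribution, no measure within relative entropy $o(n)$ of the posterior can lose order $n$ in overlap with the teacher (Theorem~\ref{thm:rigid}).
\end{itemize}

\section{Related Work}

\paragraph{Differentiable Selection and Random Networks.}
LapSum~\cite{lapsum} enforces an exact budget, and LaPrune~\cite{laprune} adds the second-moment constraint. Projections onto permutahedra give other soft ranking and top-$k$ operators~\cite{blondel,sander}. Our feasible set combines a permutahedron with the hardness constraint. Learning a mask over frozen random weights is the setting of Ramanujan et al.~\cite{ramanujan}.

\paragraph{Bayes-Optimal Estimation by Optimization.}
For Gaussian designs, the limiting Bayes risk is known~\cite{reeves,barbier}. Optimized convex estimators can match it under log-concavity conditions~\cite{advani}. Celentano and Montanari~\cite{cm} show that a broad class of symmetric convex penalties falls short when such conditions fail. Tan, Yang, and Rush~\cite{tan} obtain a corresponding barrier for right-rotationally invariant designs.

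The main nonconvex alternative is the Thouless--Anderson--Palmer (TAP) free energy. For Gaussian designs and product priors, Celentano, Fan, Lin, and Mei~\cite{cflm} prove that some \emph{local} minimizer approximates the posterior marginals. Global statements are available for the spherical prior~\cite{qiu,yu,liu}. For rotationally invariant designs, Li et al.~\cite{li} prove the TAP equations at high temperature. All of these analyses use Gaussianity or rotational invariance, which nonlinear units generally lack. The gap between the likelihood maximizer and the marginal posterior rule appears in Tanaka's nonrigorous replica analysis of multiuser detection~\cite{tanaka}.

\paragraph{Background: Ideas Used in the Proof.}
Subag~\cite{subag} and Chen, Panchenko, and Subag~\cite{cps} showed for spin glasses that the free energy around a point concentrates uniformly once replicas are forced to be nearly orthogonal. It then depends only on the empirical distribution of the point. Our Lemma~\ref{lem:conc} adapts their idea, with a covariance bound in place of replicas. The covariance bound comes from Gaussian localization~\cite{eldan,elalaoui}.

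That idea identifies optimal values but does not locate the optimizers, which are typically far from unique in a spin glass. Theorem~\ref{thm:rigid} supplies the missing step. Its proof combines telescoping over the system size~\cite{ass}, revealing coordinates~\cite{montanari}, and an erasure analogue of mismatched estimation~\cite{verdu}.

\section{Profile-Constrained Masks: Model and Training Problem}

\paragraph{Pruning Model.}
Fix $n_0\ge3$, $a\in(0,1)$, and a map $\Psi:\R^d\to\R^N$. The width $n$ is uniform on $\{n_0+1,\dots,2n_0\}$. Unit $i$ has independent weights $W_i\sim\mathcal N(0,I_d)$, and $X_i=\Psi(W_i)$ lists its outputs on the $N$ training inputs. The teacher mask $x\in\{0,1\}^n$ has i.i.d.\ Bernoulli$(a)$ entries, independent of the weights. With $X=[X_1,\dots,X_n]$ and independent noise $w\sim\mathcal N(0,I_N)$, the learner observes
\[
\D=(n,k,X,y),\qquad k=\sum_i x_i,\qquad y=Xx+w .
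\]
Given $(n,k)$, the teacher is a uniformly random $k$-subset. Expectations include $n$ and $k$ unless stated otherwise. By Markov's inequality, a small expected error implies a small error for most pairs $(n,k)$.

The soft masks and their training loss are
\[
\Delta=\Big\{p\in[0,1]^n:\sum_ip_i=k\Big\},\qquad L(p)=\|y-Xp\|^2 .
\]
The posterior is $\mu(z)\propto e^{-L(z)/2}$ on the binary masks $z\in\Delta$. Its mean $m=\E[x\mid\D]$ is the vector of inclusion probabilities.

Let $\mathrm{top}_k(p)$ be the indicator of the $k$ largest entries of $p$. The rule $\mathrm{top}_k(m)$ minimizes the expected number of missed teacher units. For a binary mask $z\in\Delta$ computed from the data, the excess number of misses per unit is
\[
\Reg(z)=\E\,\frac{\langle m,\mathrm{top}_k(m)-z\rangle}{n}\ \ge0 .
\]

\paragraph{Assumption on the Units.}
We assume that, for some $S\ge1$ and $\ell>0$,
\begin{equation}\label{eq:assume}
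\tr\Cov(X_1)\le S,\qquad \|\Psi(W)-\Psi(W')\|\le\ell\,\|W-W'\| .
\end{equation}
Thus $S$ bounds the signal-to-noise ratio of one unit over the whole data set.

For example, take any unit vectors $u_1,\dots,u_N\in\R^d$, a $1$-Lipschitz activation $\varphi$, and
\[
\Psi(W)=\sqrt{S/N}\,\big(\varphi(\langle u_j,W\rangle)\big)_{j\le N}.
\]
The Gaussian Poincar\'e inequality gives the first condition. The second holds with $\ell^2=S/d_{\mathrm{eff}}$, where $d_{\mathrm{eff}}=N/\|\sum_ju_ju_j^\top\|_\op$ is the stable rank of the inputs. The inputs may be normalized activations of frozen earlier layers.

\paragraph{Profile and Hardness.}
Write $p^\downarrow$ for the decreasing rearrangement of $p$. The target profile is
\[
v=\E[m^\downarrow\mid n,k].
\]
It depends on $\Psi$, $n$, and $k$, but not on the realized weights or labels. For $0<k<n$, the hardness of~\cite{laprune} is
\[
\gamma(p)=\frac{\|p\|^2-k^2/n}{k-k^2/n}.
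\]

\paragraph{Feasible Masks.}
Let $\mathcal P(v)$ be the convex hull of the permutations of $v$. We minimize $L$ over
\begin{equation}\label{eq:feasible}
\mathcal F_\varepsilon=\big\{p\in\Delta:\ \dist(p,\mathcal P(v))\le\varepsilon\sqrt n,\ \ \|p\|^2\ge\|v\|^2-2\varepsilon n\big\}.
\end{equation}
The first constraint is convex. The second is a lower bound on $\gamma(p)$ and is the only source of nonconvexity.

\section{Theoretical Analysis of the Trained Mask}

In Theorems~\ref{thm:ident}, \ref{thm:train}, and~\ref{thm:rigid}, $C$ is an absolute constant. We set $c=1/210$ and make no attempt to optimize this exponent.

\paragraph{Two Statistics Identify the Posterior Mean.}
A profile allows up to $n!$ assignments of values to units. The main theorem says that all assignments that fit the data as well as $m$ are close to $m$.

\begin{theorem}[Posterior Identification]\label{thm:ident}
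Assume~\eqref{eq:assume}. For $\varepsilon\ge0$, let
\[
\mathcal S_\varepsilon=\big\{p\in\Delta:\ \|p^\downarrow-m^\downarrow\|\le\varepsilon\sqrt n,\ \ L(p)\le L(m)+\varepsilon n\big\}.
\]
Then
\begin{align}
\E\sup_{p\in\mathcal S_\varepsilon}\frac{\|p-m\|^2}{n}&\le CS\log n_0\,\Big(\varepsilon+\ell+\frac1{n_0}\Big)^{c},\label{eq:ident}\\
\E\,\frac{\|m^\downarrow-v\|^2}{n}&\le CS\log n_0\,\Big(\ell+\frac1{n_0}\Big)^{c}.\label{eq:profile}
\end{align}
\end{theorem}

The bounds do not involve $N$, $d$, or $a$. All proofs appear in the Supplementary Materials.

\paragraph{Training and Deployment.}
By~\eqref{eq:profile}, the unknown profile of $m$ can be replaced by $v$. This turns identification into a guarantee for loss minimization.

\begin{theorem}[Bayes-Optimal Training]\label{thm:train}
Assume~\eqref{eq:assume} and $\delta_0:=\ell+1/n_0\le1$, and set $\varepsilon=\delta_0^{c/3}$. Let $\hat p\in\mathcal F_\varepsilon$ be any mask computed from the data with $L(\hat p)\le\min_{\mathcal F_\varepsilon}L+\varepsilon n$. Then
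\[
\Reg\big(\mathrm{top}_k(\hat p)\big)^2\le\E\,\frac{\|\hat p-m\|^2}{n}\le CS\log n_0\ \delta_0^{\,c^2/6}.
\]
The same bound holds if $\mathcal F_\varepsilon$ is intersected with the set of LaPrune outputs, over all scores and hardness values, and the minimum is replaced by an infimum.
\end{theorem}

\paragraph{The Optimal Hardness.}
Let $\mathrm{mmse}=\E[\|x-m\|^2\mid n,k]$. Since $\E[\|m\|^2\mid n,k]=k-\mathrm{mmse}$,
\[
\gamma(v)=1-\frac{\mathrm{mmse}+\E[\|m^\downarrow-v\|^2\mid n,k]}{k(1-k/n)} .
\]
The second term in the numerator is controlled by~\eqref{eq:profile}. Up to that term, the target hardness is the fraction of the teacher's variance that the data explain.

\paragraph{Comparison With Exact Hard Selection.}
Setting $\gamma=1$ and solving the training problem exactly gives the binary mask
\[
\hat z=\arg\min\{L(z):z\in\Delta\cap\{0,1\}^n\}.
\]

\begin{theorem}[Cost of Hard Training]\label{thm:hard}
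Fix $a\in(0,1)$ and $S_0,\alpha>0$. Let $X_i\sim\mathcal N(0,(S_0/N)I_N)$, and let $n_0\to\infty$ with $N/n_0\to\alpha$. Then
\[
\liminf\Reg(\hat z)>0,
\]
whereas the mask of Theorem~\ref{thm:train} satisfies $\Reg(\mathrm{top}_k(\hat p))\to0$.
\end{theorem}

In this setting, training a soft mask and rounding it recovers order $n$ more teacher units than exhaustive search over subsets. The benefit of softness therefore persists with unlimited computation.

\paragraph{Rigidity for Any Unit Distribution.}
The proof of Theorem~\ref{thm:ident} has two parts. The first shows that a mask with the profile and loss of $m$ is nearly the mean of a measure at relative entropy $o(n)$ from a posterior. This is weak information, because such a measure may live on a set of posterior probability $e^{-o(n)}$. The second part shows that it suffices. Write $m_\nu$ for the mean of a measure $\nu$.

\begin{theorem}[Entropic Rigidity]\label{thm:rigid}
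Let the units $X_i$ be i.i.d.\ with an arbitrary distribution. Let $\nu$ be any random probability measure on the binary masks in $\Delta$, with arbitrary dependence on the instance. Then
\[
\E\,\frac{\langle x,m-m_\nu\rangle}{n}\le C\Big(\E\,\frac{\KL(\nu\|\mu)}{n}\Big)^{1/7}.
\]
\end{theorem}

The reason is that revealing one entry of $x$ produces the same model with one unit fewer. Tilting the posterior away from the teacher with strength $t$ changes the log-partition function by at most $tn$. The increments of that change in $n$ are exactly the excess log-losses of the tilted marginals, so these losses are small for most widths.

\section{Conclusion}

Constraints on the shape of a mask can do the work of Bayesian averaging. For random Lipschitz units under the stated conditions, the best-fitting mask with the right profile approximates the posterior inclusion probabilities. Its hardness measures how well the data determine the teacher. For Gaussian units with proportional scaling, raising the hardness to one has a statistical cost of order $n$.

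\paragraph{Limitations.}
We do not show that gradient descent or annealing finds the minimizer, or that $v$ can be computed efficiently. The guarantees use the whole profile, and we make no claim for two moments alone. They are averaged over widths and budgets, and they assume a correctly specified teacher with Gaussian noise. Errors are measured relative to $n$, so the bounds are most informative when $k$ is proportional to $n$. The exponents are too small to give useful numbers at practical sizes.

\clearpage
\appendix
\section{Supplementary Materials}

\subsection{Conventions and Standard Tools}

Entropy $H$ and mutual information $I$ are in nats and are computed at fixed $n$. An outer expectation then averages them over $n$. The constant $C$ may change between lines. We use $\|p^\downarrow-q^\downarrow\|\le\|p-q\|$ and the following facts.

\begin{itemize}
\item[(F1)] \emph{Gaussian concentration.} A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2K^2)}$.
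\item[(F2)] \emph{Rudelson's inequality}~\cite{rudelson,rv}. For i.i.d.\ vectors $Y_1,\dots,Y_n$ in any dimension, with $n\ge2$,
\[
\E\Big\|\sum_iY_iY_i^\top\Big\|_\op\le C\Big(n\|\E Y_1Y_1^\top\|_\op+\log n\cdot\E\max_i\|Y_i\|^2\Big).
\]
The factor is $\log n$ because the vectors span at most $n$ dimensions.
\item[(F3)] \emph{The Araki--Yamagami inequality}~\cite{ay}. With $|X|=(X^\top X)^{1/2}$, we have $\||X|-|X'|\|_F\le\sqrt2\,\|X-X'\|_F$.
\item[(F4)] \emph{Gaussian localization}~\cite{eldan,elalaoui}. Let $x$ be bounded and let $\zeta_h=\sqrt h\,x+g$, with $g$ an independent standard Gaussian vector. Then $I(x;\zeta_h)\le\frac h2\E\|x\|^2$ and
\[
\frac{\mathrm d}{\mathrm dh}\E\tr\Cov(x\mid\zeta_h)=-\E\|\Cov(x\mid\zeta_h)\|_F^2 .
\]
\end{itemize}

\subsection{Proof of Entropic Rigidity}

Construct all widths from one i.i.d.\ sequence $(x_i,X_i)$ and one noise vector $w$. Let $\D_n$ be the data at width $n$, and put $h_n=H(x_1\mid\D_n)$. Knowing $(\D_n,x_n)$ is equivalent to knowing $\D_{n-1}$ and the independent pair $(x_n,X_n)$. Hence
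\begin{equation}\label{eq:mono}
h_{n-1}=H(x_1\mid\D_n,x_n)\le h_n\le\log2 .
\end{equation}

\begin{lemma}[Side Information]\label{lem:side}
Let $U$ be any random element defined jointly with the instance. Set $\delta=\E[I(x;U\mid\D)/n]$ and $m^U=\E[x\mid\D,U]$. Then
\[
\E\,\frac1n\sum_iI(x_i;U\mid\D)\le3\sqrt\delta,\qquad \E\,\frac{\|m^U-m\|^2}{n}\le2\sqrt\delta .
\]
\end{lemma}

\noindent\textit{Proof.}
We may assume $0<\delta\le1$. Put $j=\lceil\sqrt\delta\,n_0\rceil$ and fix $n$. For every index set $J$ of size $j$, exchangeability, the chain rule, and~\eqref{eq:mono} give
\[
H(x_J\mid\D)=h_n+\dots+h_{n-j+1}\ge jh_{n-j+1}.
\]
By subadditivity of entropy,
\[
I(x;U\mid\D)\ge I(x_J;U\mid\D)\ge jh_{n-j+1}-\sum_{i\in J}H(x_i\mid\D,U).
\]
Averaging over $J$ yields
\[
\frac1n\sum_iI(x_i;U\mid\D)\le h_n-h_{n-j+1}+\frac{I(x;U\mid\D)}{j}.
\]
Now average over $n$. The difference telescopes to at most $(j-1)\log2/n_0\le\sqrt\delta$. The last term contributes at most $2n_0\delta/j\le2\sqrt\delta$. The second claim follows from Pinsker's inequality, which gives $I(x_i;U\mid\D)\ge2\E(m_i^U-m_i)^2$ at fixed $n$. \hfill$\square$

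\medskip
\noindent\textit{Proof of Theorem~\ref{thm:rigid}.}
Let $\kappa=\E[\KL(\nu\|\mu)/n]$. We may assume $0<\kappa\le1$, and we set $t=\kappa^{6/7}$. Define
\[
Z_n(t)=\sum_{z\in\{0,1\}^n,\ \sum z_i=\sum x_i}\exp\Big(-\tfrac12\|X(x-z)+w\|^2+t\|x-z\|^2\Big).
\]
Let $\mu_t$ be the probability measure proportional to these summands, and let $m_t$ be its mean. It is a function of $(x,\D)$, and $\mu_0=\mu$. The quantity $R_n=\log(Z_n(t)/Z_n(0))$ lies in $[0,tn]$, and $\KL(\mu_t\|\mu)\le tn$.

\paragraph{The Tilted Marginals Have Small Log-Loss.}
The terms of $Z_n(t)$ with $z_n=x_n$ sum to $Z_{n-1}(t)$. Thus $\mu_t(z_n=x_n)=Z_{n-1}(t)/Z_n(t)$, and likewise at $t=0$. At fixed $n$, the expected log-loss $g_n=-\E\log\mu_t(z_i=x_i)$ does not depend on $i$, and
\[
g_n-h_n=\E R_n-\E R_{n-1}.
\]
Summing over the widths gives
\begin{equation}\label{eq:telescope}
\frac1{n_0}\sum_{n=n_0+1}^{2n_0}(g_n-h_n)\le2t .
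\end{equation}

\paragraph{The Tilted Mean Is Close to $m$.}
Since $\mu_t$ depends on $x$, we must bound the information that it reveals. Let $r=\lceil t^{-1/3}\rceil$, and let $U=(z^1,\dots,z^r)$ consist of independent samples from $\mu_t$. The measure $\mu^{\otimes r}$ depends only on $\D$, so at fixed $n$,
\[
I(x;U\mid\D)\le\E\,\KL(\mu_t^{\otimes r}\|\mu^{\otimes r})\le rtn .
\]
Consider the predictor $\hat m_i=(1+\sum_jz_i^j)/(r+2)$. It gives the true value $x_i$ probability $(1+B)/(r+2)$, where $B\sim\mathrm{Bin}(r,\beta)$ and $\beta=\mu_t(z_i=x_i)$. Since $\E[1/(1+B)]\le1/((r+1)\beta)$, Jensen's inequality bounds its expected log-loss by $g_n+1/r$.

The predictor is a function of $U$. By Pinsker's inequality, its expected log-loss is therefore at least
\[
H(x_i\mid\D,U)+2\E(m_i^U-\hat m_i)^2=h_n-I(x_i;U\mid\D)+2\E(m_i^U-\hat m_i)^2 .
\]
Average over $i$ and $n$, and use~\eqref{eq:telescope} and Lemma~\ref{lem:side}:
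\[
2\,\E\frac{\|m^U-\hat m\|^2}{n}\le2t+\frac1r+3\sqrt{rt}.
\]
Lemma~\ref{lem:side} also gives $\E\|m^U-m\|^2/n\le2\sqrt{rt}$, and the sampling error satisfies $\E\|\hat m-m_t\|^2/n\le C/r$. Together,
\begin{equation}\label{eq:tilted}
\E\,\frac{\|m_t-m\|^2}{n}\le Ct^{1/3}.
\end{equation}

\paragraph{Comparison With $\nu$.}
The inequalities $\KL(\nu\|\mu_t)\ge0$ and $\KL(\mu_t\|\mu)\ge0$ give, for every realization,
\[
t\,\E_{z\sim\nu}\|x-z\|^2\le\KL(\nu\|\mu)+R_n\le\KL(\nu\|\mu)+t\,\E_{z\sim\mu_t}\|x-z\|^2 .
\]
Because $\|x-z\|^2=2k-2\langle x,z\rangle$, this says that $2t\langle x,m_t-m_\nu\rangle\le\KL(\nu\|\mu)$. Combining with~\eqref{eq:tilted},
\[
\E\,\frac{\langle x,m-m_\nu\rangle}{n}\le\frac{\kappa}{2t}+Ct^{1/6}\le C\kappa^{1/7}.
\]
\hfill$\square$

\subsection{Proof of Posterior Identification}

Set $\tau=(\varepsilon+\ell+1/n_0)^{1/30}$, taking $\varepsilon=0$ for~\eqref{eq:profile}. Both left-hand sides in Theorem~\ref{thm:ident} are at most one. We may therefore assume $\tau\le1/2$ and $S\log n_0\le1/\tau$, and it suffices to bound them by $C\tau^{1/7}$. Note that $\varepsilon$, $\ell$, and $1/n$ are at most $\tau^{30}$.

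Subtract $\E X_1$ from every unit and $k\,\E X_1$ from $y$. Since the budget is exact, this changes neither $L$ on $\Delta$ nor the posterior. We may thus assume $\E X_1=0$, and we write $\Sigma=\Cov(X_1)$.

\paragraph{Removing the Leading Directions.}
Let $D=\min\{N,\lfloor\tau^5n_0\rfloor\}$. Let $\Pi$ be the orthogonal projection that removes the top $D$ eigenvectors of $\Sigma$, so that $\|\Pi\Sigma\Pi\|_\op\le\tau^{-6}/n_0$. The \emph{reduced model} has units $\Pi X_i$ and labels $\Pi y$. It is a pruning model on the range of $\Pi$, so Lemma~\ref{lem:side} and Theorem~\ref{thm:rigid} apply to it. Denote its data, loss, posterior, and posterior mean by $\D^\perp$, $L^\perp$, $\mu^\perp$, and $m^\perp$.

Given $\D^\perp$, the mask $x$ is independent of $X$. The removed labels form a $D$-dimensional Gaussian channel with signal power at most $nS$. Using $\log(1+u)\le\sqrt u$,
\begin{equation}\label{eq:info}
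I(x;\D\mid\D^\perp)\le\frac D2\log\Big(1+\frac{nS}{D}\Big)\le\frac12\sqrt{DnS}\le\tau^2n ,
\end{equation}
where the information is zero if $D=0$. Lemma~\ref{lem:side} with $U=\D$ gives
\begin{equation}\label{eq:mperp}
\E\,\frac{\langle x,m-m^\perp\rangle}{n}=\E\,\frac{\|m-m^\perp\|^2}{n}\le2\tau .
\end{equation}
We have $L^\perp\le L$ everywhere. Since $y-Xm=\E[w\mid\D]$, Jensen's inequality also gives
\begin{equation}\label{eq:toploss}
\E\,\frac{L(m)-L^\perp(m)}{n}\le\tau^5 .
\end{equation}

\paragraph{A Clipped Form of the Loss.}
By (F1), $\E\max_i\|X_i\|^2\le2S+C\ell^2\log n_0$. Then (F2) gives $\E\|\Pi X\|_\op^2\le C\tau^{-6}$.

After enlarging the probability space, write $(\Pi X)^\top w=|\Pi X|\,w'$, where $w'\sim\mathcal N(0,I_n)$ is independent of $x$ and the weights. Let $A$ be $|\Pi X|$ with its eigenvalues capped at $\tau^{-4}$. Let $\bar w$ be the projection of $w'$ onto the ball of radius $2\sqrt n$. Define
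\[
\bar L(q)=\|A(x-q)\|^2+2\langle\bar w,A(x-q)\rangle .
\]
This function is $6\tau^{-8}\sqrt n$-Lipschitz on $[0,1]^n$. With probability at least $1-C\tau$, neither clipping is active, and then
\begin{equation}\label{eq:noclip}
\bar L=L^\perp-\|\Pi w\|^2 .
\end{equation}
Capping eigenvalues is a Frobenius projection onto a convex set. By (F3), $A$ is therefore a $\sqrt2\,\ell$-Lipschitz function of $(W_1,\dots,W_n)$ in Frobenius norm. Permuting the units conjugates $A$ by the same permutation.

\paragraph{A Posterior With Small Covariance.}
Draw $h$ uniformly from $[0,\tau^{40}]$, and let $\nu^\circ$ be the law of $x$ given $(\D,h,\sqrt h\,x+g)$, with $g$ as in (F4). Denote its mean by $m^\circ$. Applying (F4) conditionally on $\D$, and then Lemma~\ref{lem:side} and~\eqref{eq:info}, gives
\begin{equation}\label{eq:local}
\E\frac{\|\Cov\nu^\circ\|_F^2}{n}\le\tau^{-40},\qquad
\E\frac{\|m^\circ-m\|^2}{n}\le2\tau^{20},\qquad
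\E\frac{\KL(\nu^\circ\|\mu^\perp)}{n}\le2\tau^2 .
\end{equation}
By Markov's inequality and~\eqref{eq:toploss}, with probability at least $1-C\tau$,
\begin{equation}\label{eq:good}
\begin{aligned}
\|\Cov\nu^\circ\|_F&\le\tau^{-21}\sqrt n, &\quad \|m^\circ-m\|&\le\tau^9\sqrt n,\\
\KL(\nu^\circ\|\mu^\perp)&\le\tau n, &\quad L(m)-L^\perp(m)&\le\tau n .
\end{aligned}
\end{equation}

\paragraph{Two Functions of the Profile.}
Let $\mathcal M$ be the set of probability measures $\nu$ on the binary masks in $\Delta$ with $\|\Cov\nu\|_F\le\tau^{-21}\sqrt n$. This set is nonempty, compact, and permutation invariant. For $q\in[0,1]^n$, define
\begin{align*}
T(q)&=\min_{\nu\in\mathcal M}\Big\{\tr(A^2\Cov\nu)-2H(\nu)+7\tau^{-8}\sqrt n\,\|m_\nu-q\|\Big\},\\
\Lambda(q)&=\min\{\bar L(p):p^\downarrow=q^\downarrow\}.
\end{align*}
Let $T_0(q)$ and $\Lambda_0(q)$ be their expectations given $(n,x)$. The units are exchangeable, so both depend only on $n$, $k$, and $q^\downarrow$. All four functions are $7\tau^{-8}\sqrt n$-Lipschitz in $q$.

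\begin{lemma}[Uniform Concentration]\label{lem:conc}
With probability at least $1-C\tau$,
\begin{equation}\label{eq:conc}
\sup_q|T(q)-T_0(q)|+\sup_q|\Lambda(q)-\Lambda_0(q)|\le C\tau n .
\end{equation}
\end{lemma}

\noindent\textit{Proof.}
Condition on $(n,x)$. For $\nu\in\mathcal M$ and two values $A,A'$ of the clipped matrix,
\[
|\tr((A^2-A'^2)\Cov\nu)|\le2\tau^{-25}\sqrt n\,\|A-A'\|_F .
\]
Hence $T(q)$ is $3\tau^5\sqrt n$-Lipschitz in the weights. The cube has a net of Euclidean radius one with at most $(n+1)^n$ points. By (F1) and a union bound, with probability at least $1-1/n$ all deviations on this net are at most $C\tau^5n\sqrt{\log n}\le C\tau n$. Passing from the net to the cube costs at most $14\tau^{-8}\sqrt n\le C\tau n$.

The function $\Lambda(q)$ is $C\tau^{-4}\ell n$-Lipschitz in the weights and $2\tau^{-4}\sqrt n$-Lipschitz in $w'$. Both constants are at most $C\tau^{11}n$. Rounding the entries of $q$ down to multiples of $\tau^9$ changes $\Lambda$ and $\Lambda_0$ by at most $C\tau n$. Up to permutation, there are at most $(n+1)^{\tau^{-9}+1}\le\exp(C\tau^{-10})$ rounded vectors. By (F1), with probability at least $1-\tau$ their deviations are all at most $C\tau^6n$. \hfill$\square$

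\paragraph{From Masks to Measures.}
Let $\mathcal G$ be the event on which \eqref{eq:noclip}, \eqref{eq:good}, and~\eqref{eq:conc} hold. Then $\Pr(\mathcal G)\ge1-C\tau$. Define
\[
F=-2\log\sum_{z\in\Delta\cap\{0,1\}^n}e^{-\bar L(z)/2},\qquad \mathcal E(q)=\bar L(q)+T_0(q)-F .
\]
On $\mathcal G$, we have $\mu^\perp\propto e^{-\bar L/2}$. Every $\nu$ then satisfies
\[
2\KL(\nu\|\mu^\perp)=\bar L(m_\nu)+\tr(A^2\Cov\nu)-2H(\nu)-F .
\]
Let $\nu_q$ attain the minimum in $T(q)$. The penalty coefficient in $T$ exceeds the Lipschitz constant of $\bar L$ by at least $\sqrt n$. Therefore, on $\mathcal G$, for all $q$,
\begin{equation}\label{eq:lower}
2\KL(\nu_q\|\mu^\perp)+\sqrt n\,\|m_{\nu_q}-q\|\le\mathcal E(q)+C\tau n .
\end{equation}
In the other direction, $\nu^\circ$ is admissible in $T(m)$ on $\mathcal G$, so
\begin{equation}\label{eq:upper}
\mathcal E(m)\le2\KL(\nu^\circ\|\mu^\perp)+13\tau^{-8}\sqrt n\,\|m^\circ-m\|+C\tau n\le C\tau n .
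\end{equation}

\begin{lemma}[Small Excess]\label{lem:excess}
Let $p\in\Delta$ be conditionally independent of $x$ given $\D$. Suppose that $\mathcal E(p)\le C\tau n$ with probability at least $1-C\tau$, and that $\E[(\|p\|^2-\|m\|^2)/n]\le C\tau$. Then $\E\|p-m\|^2/n\le C'\tau^{1/7}$, where $C'$ depends only on $C$.
\end{lemma}

\noindent\textit{Proof.}
Put $\nu=\nu_p$ when both $\mathcal G$ and the bound on $\mathcal E(p)$ hold, and put $\nu=\mu^\perp$ otherwise. By~\eqref{eq:lower}, both $\E[\KL(\nu\|\mu^\perp)/n]$ and $\E[\|m_\nu-p\|/\sqrt n]$ are $O(\tau)$. Conditional independence gives
\[
\E\frac{\|p-m\|^2}{n}=\E\frac{\|p\|^2-\|m\|^2}{n}+2\,\E\frac{\langle x,m-p\rangle}{n}.
\]
Split $m-p=(m-m^\perp)+(m^\perp-m_\nu)+(m_\nu-p)$. The first part contributes $O(\tau)$ by~\eqref{eq:mperp}. The second contributes $O(\tau^{1/7})$ by Theorem~\ref{thm:rigid} for the reduced model. The third contributes $O(\tau)$. \hfill$\square$

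\medskip
\noindent\textit{Proof of~\eqref{eq:ident}.}
The set $\mathcal S_\varepsilon$ is compact, contains $m$, and is determined by $\D$. Let $p$ be a measurable choice of its farthest point from $m$. On $\mathcal G$,
\[
L^\perp(p)\le L(p)\le L^\perp(m)+(\tau+\varepsilon)n,\qquad T_0(p)\le T_0(m)+7\tau^{-8}\varepsilon n .
\]
The second inequality uses the permutation invariance of $T_0$. With~\eqref{eq:upper}, these give $\mathcal E(p)\le C\tau n$. Moreover, $\|p\|^2\le\|m\|^2+2\varepsilon n$ always holds. Lemma~\ref{lem:excess} applies. \hfill$\square$

\medskip
\noindent\textit{Proof of~\eqref{eq:profile}.}
Draw a second instance with the same $(n,k)$, conditionally independent of the first, and mark its quantities with tildes. The functions $T_0$ and $\Lambda_0$ are common to both. Let $p$ minimize $L^\perp$ over the permutations of $\tilde m$.

Write $\lesssim$ for an inequality up to an additive $C\tau n$. On $\mathcal G\cap\tilde{\mathcal G}$,
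\begin{align*}
\bar L(p)+T_0(p)&=\Lambda(\tilde m)+T_0(\tilde m)\lesssim\tilde\Lambda(\tilde m)+T_0(\tilde m)\lesssim\tilde F\\
&\lesssim\tilde\Lambda(m)+T_0(m)\lesssim\Lambda(m)+T_0(m)\lesssim F .
\end{align*}
The five inequalities use \eqref{eq:conc}, \eqref{eq:upper}, \eqref{eq:lower}, \eqref{eq:conc}, and~\eqref{eq:upper}, in that order. Thus $\mathcal E(p)\le C\tau n$ on this event.

The mask $p$ is conditionally independent of $x$ given $\D$. Given $(n,k)$, its norm has the same law as $\|m\|$. Lemma~\ref{lem:excess} therefore gives
\[
2\,\E\frac{\|m^\downarrow-v\|^2}{n}=\E\frac{\|m^\downarrow-\tilde m^\downarrow\|^2}{n}\le\E\frac{\|m-p\|^2}{n}\le C\tau^{1/7}.
\]
\hfill$\square$

\subsection{Proof of Bayes-Optimal Training}

Let $p\in\mathcal F_\varepsilon$, and let $q$ be its projection onto $\mathcal P(v)$. Then $\|q\|^2\ge\|p\|^2-2\varepsilon n\ge\|v\|^2-4\varepsilon n$. The rearrangement inequality gives
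\[
\langle q^\downarrow,v\rangle=\max_{u\in\mathcal P(v)}\langle q,u\rangle\ge\|q\|^2,
\]
so $\|q^\downarrow-v\|^2\le\|v\|^2-\|q\|^2\le4\varepsilon n$. Hence $\|p^\downarrow-v\|\le3\sqrt{\varepsilon n}$.

By~\eqref{eq:profile} and Markov's inequality, $\|m^\downarrow-v\|\le\varepsilon\sqrt n$ outside an event of probability at most $CS\log n_0\,\delta_0^{c/3}$. When this bound holds, $m\in\mathcal F_\varepsilon$, and therefore $\hat p\in\mathcal S_{4\sqrt\varepsilon}$. Equation~\eqref{eq:ident} now gives the squared-error bound.

For deployment, $\mathrm{top}_k(\hat p)$ maximizes $\langle\hat p,\cdot\rangle$ over $\Delta$. Thus
\[
\langle m,\mathrm{top}_k(m)-\mathrm{top}_k(\hat p)\rangle\le\langle m-\hat p,\mathrm{top}_k(m)-\mathrm{top}_k(\hat p)\rangle\le\sqrt n\,\|m-\hat p\| ,
\]
and Cauchy--Schwarz gives the bound on $\Reg$.

The argument remains valid after intersecting $\mathcal F_\varepsilon$ with any set that contains $m$. If $k\in\{0,n\}$, there is only one mask. Otherwise $m\in(0,1)^n$, and it is the LaPrune output at hardness $\gamma(m)$ for the scores $\sigma^{-1}(m_i)$, where $\sigma$ is the Laplace CDF. Indeed, barrier $0$ and temperature $1$ solve both moment equations. For nonconstant scores the solution is unique, because the second moment is strictly decreasing in the temperature~\cite[Theorem~1]{laprune}. A constant $m$ is the output at $\gamma=0$. \hfill$\square$

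\subsection{Proof of the Cost of Hard Training}

Here $\ell^2=S_0/N$, so the claim about $\hat p$ follows from Theorem~\ref{thm:train}. Suppose that $\Reg(\hat z)\to0$ along a subsequence. We show that the residuals of $\hat z$ and $m$ are then nearly parallel. This forces the two masks to have the same overlap with the teacher, which leads to a contradiction.

Constants may now depend on $a$, $S_0$, and $\alpha$. Rescale the data so that $X$ has entries of variance $1/n$ and $y=Xx+sw$, with $s=\sqrt{N/(S_0n)}$. With probability tending to one, $\|X\|_\op\le C$ and $\|w\|\le C\sqrt n$.

\paragraph{Choice of Width and Budget.}
Let $p_v$ minimize $L$ over the permutations of $v$. Equation~\eqref{eq:profile} gives a polynomial rate, and $L$ is $C\sqrt n$-Lipschitz on $\Delta$ with probability tending to one. Hence $p_v\in\mathcal S_\varepsilon$ with probability tending to one, for $\varepsilon$ a small negative power of $n_0$. By~\eqref{eq:ident}, $\E\|p_v-m\|^2/n\to0$.

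The law of total covariance and~\eqref{eq:local}, with $\tau=(\ell+1/n_0)^{1/30}$, give
\[
\E\frac{\|\Cov\mu\|_\op}{n}\le\E\frac{\|\Cov\nu^\circ\|_F+\|m^\circ-m\|^2}{n}\to0 .
\]
For $n>n_0+1$, the probability of $(n-1,k-1)$ is $k/(an)$ times that of $(n,k)$. We can therefore choose a deterministic sequence $(n,k)$ with $k/n\to a$ along which, conditionally on $(n,k)$:
\begin{itemize}
\item[(a)] $\Reg(\hat z)\to0$,
\item[(b)] $\|m^\downarrow-v\|+\|p_v-m\|=o_P(\sqrt n)$,
\item[(c)] $\|\Cov\mu\|_\op=o_P(n)$, both for $(n,k)$ and for $(n-1,k-1)$.
\end{itemize}
We condition on this sequence from now on. Write $\rho=y-Xm=\E[sw\mid\D]$ and $\hat\rho=y-X\hat z$. By (c) and Chebyshev's inequality,
\begin{equation}\label{eq:dir}
\langle sw-\rho,e\rangle=o_P(\sqrt n)
\end{equation}
for every unit vector $e$ computed from the data and independent randomness. The same statement holds in the model $(n-1,k-1)$.

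\paragraph{The Marginals Are Nondegenerate.}
Let $P_0$ and $P_1$ be the laws given $x_1=0$ and $x_1=1$. Couple the two teachers by exchanging unit $1$ with a random unit. By convexity of relative entropy, the laws of the data under $P_0$ and $P_1$ have relative entropy at most $\E\|X_1-X_2\|^2/(2s^2)=O(1)$ in both directions. They are therefore mutually contiguous.

For every $\eta$, we have $\Pr(x_1=1,m_1<\eta)\le\eta$ and $\Pr(x_1=0,m_1>1-\eta)\le\eta$. Contiguity gives
\begin{equation}\label{eq:tight}
\lim_{\eta\downarrow0}\limsup_n\Pr\big(m_1\notin[\eta,1-\eta]\big)=0 .
\end{equation}
Let $z^\star=\mathrm{top}_k(m)$, and let $\theta$ be the $k$th largest entry of $m$. Every $q\in\Delta$ satisfies
\begin{equation}\label{eq:margin}
\langle m,z^\star-q\rangle=\sum_i|z_i^\star-q_i|\,|m_i-\theta| .
\end{equation}

By~\eqref{eq:tight}, there is $\eta>0$ such that, with probability at least $1/2$, at most $(1-a)n/2$ entries of $m$ are below $4\eta$. By (b), at most $(1-a)n/2+o(n)$ entries of $v$ are below $3\eta$. Using (b) again, $\Pr(\theta\ge2\eta)\to1$. Equation~\eqref{eq:margin} with $q=\hat z$, together with (a) and symmetry, now gives
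\begin{equation}\label{eq:rare}
\Pr(\hat z_1=1,\ m_1\le\eta)\to0 .
\end{equation}

We also have
\begin{equation}\label{eq:gain}
\liminf\ \E\langle m,z^\star-m\rangle/n>0 .
\end{equation}
Otherwise, \eqref{eq:tight} and~\eqref{eq:margin} with $q=m$ give $\E\|m-\theta\mathbf 1\|^2=o(n)$ along a subsequence. Hence $\E\|m-(k/n)\mathbf 1\|^2=o(n)$. Since $\E\|X^\top y\|^2=O(n)$, this contradicts
\[
\E\langle m-(k/n)\mathbf 1,X^\top y\rangle=\E\langle x-(k/n)\mathbf 1,X^\top y\rangle=\frac Nn\,k\Big(1-\frac kn\Big).
\]

\paragraph{Removing One Unit.}
Let $\D'=(y,X_2,\dots,X_n)$ and $r=X_1+sw$. Under $P_1$, we have $y=\sum_{i\ge2}x_iX_i+r$. Let $Q$ be the law under which instead $r\sim\mathcal N(0,s^2I_N)$ is independent of $X_1$. Under $Q$, the data $\D'$ follow the model $(n-1,k-1)$ with noise $r$. For the triple $(\D',r,X_1)$,
\[
\KL(P_1\|Q)\le\E\|X_1\|^2/(2s^2)=O(1).
\]
Define $\rho'=\E_Q[r\mid\D']$. By~\eqref{eq:dir} under $Q$ and contiguity, every unit vector $e=e(\D',X_1)$ satisfies
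\begin{equation}\label{eq:dir2}
\langle r-\rho',e\rangle=o_P(\sqrt n)\quad\text{under }P_1 .
\end{equation}
Take $e$ along $\rho-\rho'$ in \eqref{eq:dir} and~\eqref{eq:dir2}. Since $\|r-sw\|=O_P(1)$, we obtain $\|\rho-\rho'\|=o_P(\sqrt n)$ under $P_1$. By contiguity, this also holds under $P_0$.

Let $z'$ minimize $L$ over the binary masks in $\Delta$ with $z_1=0$. Its residual $\hat\rho'=y-Xz'$ is a function of $\D'$. For each binary $z$, the Gaussian small-ball estimate gives $\Pr(\|y-Xz\|\le c_1\sqrt n)\le(Cc_1)^N$. A union bound shows that, for a small constant $c_1>0$, all binary residuals have norm at least $c_1\sqrt n$ with probability tending to one.

Choose orthonormal vectors $e_1=\hat\rho'/\|\hat\rho'\|$ and $e_2$, both functions of $\D'$, such that
\[
\frac{\rho'}{s^2\sqrt n}=b_1e_1+b_2e_2,\qquad b_2\ge0 .
\]
The coefficients are $O_P(1)$. Put $\xi_j=\sqrt n\langle X_1,e_j\rangle$.

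Some unit $j$ selected by $z'$ satisfies $\langle X_j,\hat\rho'\rangle\le\|X\|_\op\|\hat\rho'\|/\sqrt k$. With probability tending to one, this bound is at most $C$. When $\xi_1\ge0$, replacing unit $j$ by unit $1$ then changes the loss by at most $C-2c_1\xi_1$. Consequently, there is a constant $K>0$ with
\begin{equation}\label{eq:forced}
\Pr(\xi_1\ge K,\ \hat z_1=0)\to0 .
\end{equation}

\paragraph{The Residuals Are Parallel.}
Under $P_0$, the vector $\xi$ is standard Gaussian and independent of $\D'$. Under $P_1$, given $(\D',r)$,
\[
X_1\sim\mathcal N\Big(\frac{r}{1+ns^2},\ \frac{s^2}{1+ns^2}I_N\Big).
\]
By~\eqref{eq:dir2}, $\xi$ is then conditionally Gaussian with mean $(b_1,b_2)+o_P(1)$ and covariance tending to $I_2$.

Suppose that $b_2$ does not tend to zero in $P_0$-probability. Then, for some $\beta,M>0$, the event $E_0=\{b_2\ge\beta,\ |b_1|\le M\}$ has $P_0$-probability bounded below along a subsequence. For $B>0$, let $\phi_B$ be the standard Gaussian measure of $[K,K+1]\times[-B-1,-B]$. Let $E$ be the event that $E_0$ holds and $\xi$ lies in this box. Comparing Gaussian densities gives
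\[
P_0(E)=P_0(E_0)\,\phi_B,\qquad P_1(E)\le e^{M(K+1)-\beta B}\phi_B+o(1).
\]
The event $E$ is determined by the data, so
\[
\Pr(E,\ m_1>\eta)\le\E[m_1\mathbf 1_E]/\eta\le P_1(E)/\eta .
\]
For a large fixed $B$, it follows that $\Pr(E,\ m_1\le\eta)$ is bounded below along the subsequence. This contradicts \eqref{eq:rare} and~\eqref{eq:forced}.

Hence $b_2=o_P(1)$ under $P_0$, and also under $P_1$ by contiguity. It follows that $\dist(\rho,\R\hat\rho')=o_P(\sqrt n)$. On $\{\hat z_1=0\}$, we have $\hat\rho'=\hat\rho$. The distance from $\rho$ to $\R\hat\rho$ is invariant under permutations of the units, and exactly $n-k$ entries of $\hat z$ vanish. By symmetry, we conclude that
\begin{equation}\label{eq:parallel}
\|\rho-\lambda\hat\rho\|=o_P(\sqrt n)\quad\text{for some }\lambda=O_P(1).
\end{equation}

\paragraph{An Identity for Minimizers.}
Fix $x$ and consider the linear flow
\[
\dot X=wx^\top/n,\qquad\dot w=-Xx .
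\]
Its generator is skew-symmetric in the standard Gaussian variables $(\sqrt nX,w)$, so it preserves their law.

For a deterministic profile, the square root of the minimum loss over its permutations is $O(1)$-Lipschitz in these variables. By (F1), the minimum losses at flow times $0$ and $\pm u$ agree up to $o_P(n)$, for each fixed $u\in(0,1)$.

Let $p$ be the minimizer at time zero. With probability tending to one, its loss $\|X(x-p)+sw\|^2$ has second time derivative at most $Cn$ in absolute value on $[-1,1]$. Taylor's formula then bounds the absolute value of its first derivative at zero by $o_P(n)/u+Cun$. Since $u$ is arbitrary, that derivative is $o_P(n)$. Explicitly,
\begin{equation}\label{eq:ward}
\langle y-Xp,w\rangle\,\frac{\langle x,x-p\rangle}{n}-s\,\langle y-Xp,Xx\rangle=o_P(n).
\end{equation}
This applies to $p=\hat z$ and to $p=p_v$. By (b), it also holds for $p=m$.

\paragraph{The Contradiction.}
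Multiply~\eqref{eq:ward} for $\hat z$ by $\lambda$, and subtract the result from~\eqref{eq:ward} for $m$. By~\eqref{eq:parallel},
\[
\frac{\langle\rho,w\rangle}{n}\,\langle x,\hat z-m\rangle=o_P(n).
\]
Equation~\eqref{eq:dir} gives $s\langle\rho,w\rangle=\|\rho\|^2+o_P(n)$ and $\langle\rho,y\rangle=s^2N+o_P(n)$. Since $\|y\|\le C\sqrt n$ with probability tending to one, the factor $\langle\rho,w\rangle/n$ is bounded below by a positive constant with probability tending to one.

Thus $\langle x,\hat z-m\rangle=o_P(n)$. This quantity is at most $n$ in absolute value, so
\[
\E\langle m,\hat z-m\rangle=\E\langle x,\hat z-m\rangle=o(n).
\]
Adding (a) gives $\E\langle m,z^\star-m\rangle=o(n)$, which contradicts~\eqref{eq:gain}. \hfill$\square$

\end{document}
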